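# Generic Self-Directed Learning and the Quadratic Price of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-directed learner labels $n$ instances in an order of its own choosing and pays for its wrong predictions. We ask how much is lost when one efficient algorithm must serve all concept classes. Let $k$ be the self-directed dimension of the class, that is, the number of mistakes that suffices on every subset of the domain when computation is free. We give a randomized polynomial-time algorithm that sees the class only through a yes/no consistency oracle. It makes $O(k^2)$ mistakes in expectation when $n\ge k^k$, and $O(k^2\log k)$ on smaller domains. The quadratic loss is unavoidable: with $T\ge n^2$ oracle calls and $n\ge 2k$, the optimal expected number of mistakes is
$$\Theta\!\left(k+\frac{k^2\log(n/k)}{k+\log T}\right).$$
Randomization is also unavoidable, since a deterministic learner with $n^t$ calls can be forced to make $\Omega(n^{1-O(t/k)})$ mistakes.

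For classes given as matrices, we obtain a deterministic polynomial-time learner with at most $k(k+1)$ mistakes. At bounded VC-dimension, its mistake bound is also at most quadratic in the optimum for the given domain.

**Keywords:** self-directed learning, mistake bounds, generic algorithms, consistency oracle, VC-dimension

## 1. Introduction

In the mistake-bound model of Littlestone (1988), an adversary decides which instance comes next. The *self-directed* model (Goldman, Rivest, & Schapire, 1993; Goldman & Sloan, 1994) hands this decision to the learner. For thresholds, boxes and many other classes, the number of mistakes then stops depending on the number of instances. Efficient algorithms that exploit this freedom have mostly been designed one class at a time (Goldman & Sloan, 1994; Diakonikolas et al., 2023).

Ben-David & Eiron (1998, Section 5) asked for a good *generic* algorithm, one that receives the concept class as part of its input. We consider two ways of supplying a class $\mathcal C$ over a domain $\mathcal X$ of size $n$.

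- In the *matrix* model, which is theirs, the learner receives the table of all concepts. Efficiency means time polynomial in $n$ and $|\mathcal C|$.
- In the *oracle* model (Daskalakis & Golowich, 2024; Attias, Hanneke, & Ramaswami, 2025), the learner may only ask whether a labeled sample is consistent with some concept. Efficiency means time polynomial in $n$ alone.

In both models, the degree of the polynomial must be independent of the class.

Write $M_{\rm sd}(\mathcal C)$ for the optimal self-directed mistake bound on $\mathcal X$. Its maximum over all subsets of $\mathcal X$ is the *self-directed dimension* $k$ of Devulapalli & Hanneke (2024).

The generic methods available so far are either slow or far from this benchmark. The optimum can be attained in time $n^{O(k)}$ by listing the class and running the tree search of Ehrenfeucht & Haussler (1989). The greedy algorithm of Ben-David & Eiron is efficient, but its general guarantee is the Halving bound $\log|\mathcal C|$. A random order gives a bound that grows with $\log n$. The oracle algorithms of Assos et al. (2023) and Kozachinskiy & Steifer (2024) make a number of mistakes exponential in the Littlestone dimension, and that dimension is unbounded even when $k=1$.

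In Section 3 we give an efficient generic learner in the oracle model whose expected number of mistakes depends on $k$ alone. The bound is $O(k^2)$ when $n\ge k^k$, and $O(k^2\log k)$ otherwise. Thus a class that is learnable with few mistakes on all finite sets, and has an efficient consistency test, is efficiently learnable with few mistakes. The choice of order matters here. For on-line learning with an oracle, exponential dependence on the Littlestone dimension is necessary (Kozachinskiy & Steifer, 2024; Attias et al., 2025). Even when an adversarial order is announced in advance, polynomially many calls to an empirical risk minimizer do not recover the Halving bound (Wu, 2026).

In Section 4 we determine the trade-off between mistakes and oracle calls up to constant factors. On large domains, $n^t$ calls yield $\Theta(k^2/t)$ mistakes for $2\le t\le k$, so the quadratic bound is optimal. We also show that no efficient deterministic oracle learner has a mistake bound depending on $k$ alone. These lower bounds are unconditional.

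Section 5 returns to the matrix model, where randomness is unnecessary. We obtain $k(k+1)$ mistakes, and also $O(d^*M_{\rm sd}(\mathcal C)^2)$ mistakes, where $d^*$ is the dual VC-dimension. Ben-David & Eiron showed that the VC-dimension does not bound $M_{\rm sd}$. It does, however, limit how much an efficient learner must lose against $M_{\rm sd}$. Some such parameter is needed: unless $\mathrm{FPT}=\mathrm W[1]$, no efficient deterministic learner guarantees a computable function of $M_{\rm sd}$ alone.

## 2. Preliminaries

### 2.1. Basic definitions

Throughout, $|\mathcal X|=n\ge2$, the class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ has at least two members, and $\log$ has base 2. A target $c_t\in\mathcal C$ is fixed in advance. A self-directed learner repeatedly *queries* an unlabeled point: it predicts the label and is then told the truth. It stops when all points are labeled. If a subroutine asks for a point that is already labeled, we answer from memory at no cost.

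Let $M_{\rm sd}(\mathcal C)$ be the least worst-case number of mistakes of a deterministic learner that knows $\mathcal C$. Let
$$\operatorname{SDdim}(\mathcal C)=\max_{S\subseteq\mathcal X}M_{\rm sd}(\mathcal C|_S).$$
Restricting to a shattered set shows that $\operatorname{VCdim}(\mathcal C)\le\operatorname{SDdim}(\mathcal C)$. In the other direction, $\operatorname{SDdim}(\mathcal C)$ is at most the Littlestone dimension, which is at most $\log|\mathcal C|$.

**Definition 1.** A *call* to the consistency oracle is a labeling of a subset of $\mathcal X$. The oracle reports whether some member of $\mathcal C$ agrees with it.

Calls need not agree with the target. Using at most $n+1$ calls, one can find the lexicographically first concept that agrees with a given sample, or learn that none exists.

**Observation 1.** Suppose $\mathcal X$ can be ordered so that every concept, read in this order after an initial 0, changes value at most $j$ times. Then $\operatorname{SDdim}(\mathcal C)\le j$. Indeed, on any subset the learner can follow the order and repeat the last label seen.

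### 2.2. Plans and their cost

We need the search procedure of Ehrenfeucht & Haussler (1989) in a slightly more general form.

**Definition 2.** A *test* on a finite set $W$ is a function $K:W\to\{0,1,*\}$. A *plan* is a binary tree in which every internal node carries a test and a predicted bit, and has outgoing edges marked 0 and 1. An element $c\in W$ starts at the root. At a node with test $K$, it follows the edge $K(c)$, or drops out if $K(c)=*$.

The plan *solves* $W$ if at most one element reaches each leaf. Its *cost* is the largest number of edges on a branch that contradict the prediction at their upper node.

When $W$ is a concept class and the tests are its domain points, the least cost of a solving plan is $M_{\rm sd}(W)$. A solving plan gives a learner. Conversely, a learner's tree gives a plan once we contract the nodes at which only one label is possible.

**Lemma 1.** *Given $W$, a family of $s$ tests and an integer $j\ge0$, one can find a solving plan of cost at most $j$, or report that none exists, in time $(s+1)^{2j}\operatorname{poly}(s,|W|)$.*

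**Proof:** If $|W|\le1$, return a leaf. Otherwise, fail if $j=0$. For $j\ge1$, try each test $K$ and bit $b$, and search recursively for a plan of cost at most $j-1$ for $K^{-1}(b)$ that does not use $K$. At the first success, search for a plan of cost at most $j$ for $K^{-1}(1-b)$, again without $K$. Join the two plans under a root that predicts $1-b$. Fail if no pair succeeds or if the last search fails.

A plan for $W$ also solves any set $K^{-1}(b)$, and for that set the nodes carrying $K$ can be contracted without raising the cost. So if $W$ has a plan of cost at most $j$, its root test and unpredicted bit form a successful pair. The last search then succeeds whichever pair is found.

The number $N(s,j)$ of recursive invocations satisfies $N(s,0)=N(0,j)=1$ and
$$N(s,j)\le1+2sN(s-1,j-1)+N(s-1,j).$$
Induction gives $N(s,j)\le(s+1)^{2j}$. □

### 2.3. Known results

In (F1)–(F4), the class has VC-dimension at most $d$, where $d\ge1$.

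- **(F1)** On $m\ge d$ points, the class induces at most $(em/d)^d$ labelings (Sauer, 1972).
- **(F2)** Let $0<\varepsilon<1$, and draw at least $(8d/\varepsilon)\log(13/\varepsilon)$ independent points from a distribution. With probability at least $3/4$, every concept that agrees with the target on them has error at most $\varepsilon$ (Blumer et al., 1989).
- **(F3)** Apply a fixed rule for choosing a consistent concept to three independent samples of size $m$. The majority vote of the three concepts has expected error $O(d/m)$ (Aden-Ali et al., 2024).
- **(F4)** Under any distribution, a set of concepts whose pairwise disagreement probabilities exceed $\delta\in(0,1]$ has size at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$ (Haussler, 1995).

We also use Chernoff's bounds in the following form. Let $Z$ count the successes in a sequence of trials. If the success probabilities, conditioned on the past, are bounded below by fixed numbers with sum $\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$. If they are bounded above by fixed numbers with sum at most $\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$.

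## 3. A generic self-directed learning algorithm

The algorithm works in stages. Each stage spends $O(k)$ mistakes to shrink the unlabeled set by a factor $\lambda$. The value of $\lambda$ affects the running time but not the number of mistakes, and polynomial time allows $\lambda\approx n^{1/k}$. About $k$ stages therefore suffice.

A stage first learns a small random sample by exhaustive search. This yields an accurate hypothesis, which may still be wrong on many points. The second part of the stage confines the remaining errors to a small set while meeting only a few of them.

### 3.1. One stage

The following lemma is an instance of the classical double-sampling argument.

**Lemma 2.** *Let $d,\rho\ge1$ be integers. Let $\mathcal F$ be a family of subsets of a finite set $U$, with VC-dimension at most $d$, whose members have size at most $|U|/(4\rho)$. The probability that $2d$ independent uniform points of $U$ all lie in a single member of $\mathcal F$ is less than $(22/\rho)^d$.*

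**Proof:** Draw $m=4d\rho$ independent points $x_1,\dots,x_m$. Let $E$ be the event that some member contains $x_1,\dots,x_{2d}$. Let $E'$ be the event that some such member contains $x_i$ for at most $4d$ indices $i$ in all.

Condition on values of $x_1,\dots,x_{2d}$ for which $E$ holds, and fix a member containing them. The expected number of further indices that it contains is at most $d$. Markov's inequality gives $\Pr[E]\le2\Pr[E']$.

Now fix the $m$ points and permute them at random. By (F1), the family induces at most $(4e\rho)^d$ sets of indices. A set of at most $4d$ indices contains those placed in the first $2d$ positions with probability at most $(4d/m)^{2d}=\rho^{-2d}$. Hence $\Pr[E]\le2(4e/\rho)^d<(22/\rho)^d$. □

To measure progress, we use the probability that the errors seen so far can be extended by random further errors. This idea is modeled on the shattering probabilities of Hanneke (2012) and Goel et al. (2023).

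**Algorithm 1** (one stage). The input is the nonempty set $U$ of currently unlabeled points, together with integers $1\le d\le k$ and $\lambda\ge2$. The set $U$ remains fixed during the stage. Put
$$\Lambda=4\lambda,\qquad \rho=22\Lambda^2,\qquad \varepsilon=\frac1{8\rho},$$
$$s=\Big\lceil\frac{8d}{\varepsilon}\log\frac{13}{\varepsilon}\Big\rceil,\qquad N=\lceil12\Lambda^{2d}\ln(8dn)\rceil.$$

1. Draw $s$ independent uniform points of $U$, and let $R$ be the set drawn. Using the oracle, list $\mathcal C|_R$ by extending labelings one point at a time. Abort if the list grows beyond $(es/d)^d$.
2. Use Lemma 1 to find a plan of cost at most $k$ for $\mathcal C|_R$, and abort if there is none. Follow the plan, and then label the rest of $R$ without error.
3. Find a concept $h$ that agrees with the target on $R$. Define
$$\mathcal F=\big\{\{x\in U:c(x)\ne h(x)\}\;:\;c\in\mathcal C,\ c|_R=c_t|_R\big\}.$$
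Call a set *covered* if it lies inside a member of $\mathcal F$. Let $q_j(A)$ be the probability that $A$, together with $j$ independent uniform points of $U$, is covered.
4. Set $A=\emptyset$. For $j=2d-1,2d-2,\dots,0$:
   - For each $x\in U$, estimate $q_j(A\cup\{x\})$ by its frequency in $N$ fresh trials. Call $x$ *safe* if the estimate is at most $\Lambda^{-j}/2$.
   - Query the unlabeled safe points one by one, predicting according to $h$. At the first mistake, add that point to $A$ and pass to the next $j$. If there is no mistake, end the stage.

The family $\mathcal F$ is never listed. A set $B$ that meets $R$ is not covered. For any other $B$, one call decides the matter: use the true labels on $R$ and the labels $1-h$ on $B$.

**Lemma 3.** *Algorithm 1 always makes at most $k+2d$ mistakes and $\lambda^{O(d)}n\log n$ calls, and runs in time $(d\lambda)^{O(k)}\operatorname{poly}(n)$. If $\operatorname{VCdim}(\mathcal C)\le d$ and $\operatorname{SDdim}(\mathcal C)\le k$, then with probability at least $1/2$ it leaves at most $|U|/\lambda$ points unlabeled.*

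**Proof:** Step 2 makes at most $k$ mistakes and Step 4 makes at most $2d$. The number of calls is $O(s(es/d)^d+dnN)$. Since $s=O(d\lambda^3)$, the resource bounds follow from this and Lemma 1.

Assume now that the two dimension bounds hold, so the stage does not abort. By (F2), with probability at least $3/4$, all concepts that agree with the target on $R$ have error at most $\varepsilon$ on $U$. Every member of $\mathcal F$ then has size at most $2\varepsilon|U|=|U|/(4\rho)$. Taking symmetric differences with the fixed concept $h$ preserves VC-dimension, so Lemma 2 gives
$$q_{2d}(\emptyset)<\Lambda^{-2d}.\tag{1}$$

Call an estimate *faulty* if the true value is at least $\Lambda^{-j}$ and the point is declared safe, or if the true value is at most $\Lambda^{-j}/4$ and the point is declared unsafe. By Chernoff's bounds, an estimate is faulty with probability at most
$$\exp(-N\Lambda^{-j}/12)\le\frac1{8dn}.$$
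There are at most $2dn$ estimates. Thus, with probability at least $1/2$, inequality (1) holds and no estimate is faulty. Assume this from now on.

At the start of iteration $j$ we have
$$q_{j+1}(A)<\Lambda^{-(j+1)}.\tag{2}$$
For the first iteration this is (1). It persists because a point $x$ added to $A$ in iteration $j$ is safe, and so satisfies $q_j(A\cup\{x\})<\Lambda^{-j}$.

A mistake in iteration $0$ would produce a set $A$ with $q_0(A)<1$, that is, an uncovered set. This is impossible, because the target differs from $h$ on every point of $A$. Hence some iteration $j$ ends without a mistake and labels all safe points.

In that iteration, the average of $q_j(A\cup\{x\})$ over $x\in U$ equals $q_{j+1}(A)$. Every unsafe point has $q_j(A\cup\{x\})>\Lambda^{-j}/4$. By (2) and Markov's inequality, the unsafe points form at most a $4/\Lambda=1/\lambda$ fraction of $U$. □

We call a stage *successful* if it leaves at most $|U|/\lambda$ points unlabeled.

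### 3.2. The complete algorithm

On small domains we fall back on a random order.

**Lemma 4.** *There is a polynomial-time oracle learner that makes $O(n\log n)$ calls and $O(d+d\log(n/d))$ expected mistakes whenever $\operatorname{VCdim}(\mathcal C)\le d\le n$. It need not know $d$.*

**Proof:** For $i=0,1,\dots,\lceil\log n\rceil$, draw three fresh uniform samples of size $2^i$ from $\mathcal X$. Query their points using the previous hypothesis, which is arbitrary for $i=0$. The new hypothesis is the majority vote of the lexicographically first concepts consistent with the three samples. By (F3), round $i$ costs $O(\min\{2^i,d\})$ expected mistakes. Labeling all remaining points with the last hypothesis costs a further $O(d)$. Summing gives the bound. □

**Algorithm 2.** For $g=1,2,4,\dots$, as long as $(g/2)^{g/2}\le n$, run $8g$ stages with
$$d=k=g,\qquad\lambda=\lfloor n^{1/g}\rfloor+1.$$
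Stop as soon as all points are labeled. If points remain after the last value of $g$, run the learner of Lemma 4.

**Theorem 1.** *Algorithm 2 runs in time polynomial in $n$, with an absolute exponent. On every class of self-directed dimension $k$ and every target, its expected number of mistakes is $O(k^2)$ if $n\ge k^k$, and $O(k^2\log k)$ otherwise.*

**Proof:** We have $(g\lambda)^g\le(2g)^gn$, and the condition on $g$ implies $(2g)^g=n^{O(1)}$. Lemma 3 therefore gives the time bound.

The stages with a given $g$ make at most $24g^2$ mistakes. Since $\lambda^g>n$, any $g$ successful stages among them finish the task. If $g\ge k$, then by Lemma 3 and Chernoff's bound, points remain afterwards with probability at most $e^{-g/2}$.

Suppose $n\ge k^k$. The least power of two $g_0\ge k$ is then among the permitted values of $g$. The values up to $g_0$ cost $O(k^2)$ mistakes. The later values cost at most $\sum_{g\ge g_0}24(2g)^2e^{-g/2}=O(1)$ in expectation. Let $G\ge g_0$ be the last permitted value, so that $n<G^G$. The learner of Lemma 4 contributes $e^{-G/2}\cdot O(G^2\log G)=O(1)$.

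Suppose instead that $n<k^k$. Every permitted $g$ is less than $2k$, so the stages cost $O(k^2)$. The learner of Lemma 4 costs $O(k\log n)=O(k^2\log k)$. □

## 4. On the oracle complexity of self-directed learning

We now count only calls and mistakes, and allow unlimited computation. In lower bounds we may assume that a learner respects its budget of calls and labels all points whatever answers it receives.

### 4.1. Randomized learners

**Definition 3.** Let $M(n,k,T)$ be the infimum, over randomized learners making at most $T$ calls, of the largest expected number of mistakes over all classes on $n$ points with $\operatorname{SDdim}\le k$ and all targets.

Our lower bound hides a chain of nested random sets. A learner who knows the chain pays one mistake per set. A learner who does not must pay $\Omega(k)$ mistakes before the oracle says anything about the next set. Nested hidden regions also underlie the on-line lower bound of Attias et al. (2025). Here every point is visible to the learner, so we conceal the sets behind sparse perturbations.

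**Lemma 5.** *Let $a$ be an integer larger than a suitable absolute constant. Let $b\ge2$ and $1\le r\le a$ be integers with*
$$n\ge17ab^{2r}\qquad\text{and}\qquad b^{4a}\ge8T.$$
*For every randomized learner making at most $T$ calls, there are a class with $\operatorname{SDdim}\le17a$ and a target on which it makes at least $ra/8$ mistakes in expectation.*

**Proof:** Choose $\mathcal X=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_r$ by keeping each point of $Y_i$ in $Y_{i+1}$ independently with probability $1/b$. The *level* of $x$ is the largest $i$ with $x\in Y_i$. Put $h_0=0$ and
$$h_i=\mathbf 1_{Y_1}\oplus\dots\oplus\mathbf 1_{Y_i},\qquad
\mathcal C_i=\{h_j\oplus\mathbf 1_B:\ j\le i,\ B\subseteq Y_j,\ |B|\le8a\}.$$
The class is $\mathcal C_r$ and the target is $h_r$. In order of increasing level, every concept changes value at most $r+16a$ times. Observation 1 gives $\operatorname{SDdim}(\mathcal C_r)\le17a$.

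Consider a modified run, divided into phases $0,\dots,r-1$. In phase $i$, a query *counts* if its point lies in $Y_i$, and the phase ends after $ab$ counted queries. During phase $i$ the oracle answers according to $\mathcal C_i$. After the last phase it answers according to $\mathcal C_r$. Labels always come from $h_r$.

The *history* at a moment in phase $i$ consists of the learner's random bits, the sets $Y_0,\dots,Y_i$, and the queried points with their levels. It determines the run so far and the learner's next action. Given the history, the unqueried points of $Y_i$ have independent levels, and each lies in $Y_{i+j}$ with probability $b^{-j}$ for $j\le r-i$. We bound the probabilities of four events.

*(i) Some phase is never completed.* Each phase uses at most $ab$ points of $Y_{r-1}$, and all points must be queried. So this event requires $|Y_{r-1}|<rab$. The mean of $|Y_{r-1}|$ is $nb^{1-r}\ge17rab$, and the probability is at most $e^{-a}$.

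*(ii) All phases are completed, but there are at most $ra/4$ mistakes.* A counted query in phase $i$ has level $i$ with conditional probability at least $1/2$. It has level $i+1$ with conditional probability at least $1/(2b)$. These levels have opposite labels, so either prediction is wrong with probability at least $1/(2b)$. There are $rab$ counted queries, and the probability of (ii) is at most $e^{-ra/16}$.

*(iii) For some $i<r$, more than $4a$ points of $Y_{i+1}$ are queried in phases $0,\dots,i$.* Only counted queries can contribute. One made in phase $j\le i$ does so with conditional probability $b^{-(i+1-j)}$. These probabilities sum to at most
$$a(1+b^{-1}+b^{-2}+\cdots)\le2a.$$
The probability of (iii) is therefore at most $re^{-2a/3}$.

*(iv) Event (iii) does not occur, but some call is answered incorrectly for $\mathcal C_r$.* Such a call is made in some phase $i$, and agrees with a member of $\mathcal C_r$ but with no member of $\mathcal C_i$. Let $D$ be the set of points on which the call disagrees with $h_i$. The history determines $D$.

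All members of $\mathcal C_r\setminus\mathcal C_i$ equal $h_i$ outside $Y_{i+1}$, so an incorrect answer requires $D\subseteq Y_{i+1}$. It also requires $|D|>8a$, since otherwise $h_i\oplus\mathbf 1_D\in\mathcal C_i$ would agree with the call.

Condition on a history in which at most $4a$ points of $Y_{i+1}$ have been queried. An incorrect answer is then possible only if $D$ contains more than $4a$ unqueried points of $Y_i$, all of which lie in $Y_{i+1}$. This has probability at most $b^{-4a}\le1/(8T)$. Summing over the calls bounds the probability of (iv) by $1/8$.

For large $a$, with probability at least $1/2$ none of the four events occurs. The modified run then coincides with the real run and contains more than $ra/4$ mistakes. Averaging over $Y_1,\dots,Y_r$ gives a fixed class and target as required. □

**Theorem 2.** *For all integers $k\ge1$, $n\ge2k$ and $T\ge n^2$,*
$$M(n,k,T)=\Theta\!\left(k+\frac{k^2\log(n/k)}{k+\log T}\right),$$
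*with absolute constants.*

**Proof:** For the upper bound, we may assume that $n$ exceeds any fixed constant. By Lemma 3, there is a constant $\gamma$ such that a stage with $d=k$ makes at most $\lambda^{\gamma k}n\log n$ calls. Set $\lambda=\lfloor T^{1/(3\gamma k)}\rfloor$. If $\lambda<2$, then $\log T=O(k)$ and Lemma 4 gives the claim.

Otherwise, $\log\lambda=\Omega((k+\log T)/k)$. Run stages until at most $k$ points remain or $16\lceil\log n\rceil$ stages have been run, and then guess the remaining labels. This uses $O(T^{1/3}n\log^2n)$ calls, which is at most $T$ for large $n$. The expected number of stages is at most $2\lceil\log(n/k)/\log\lambda\rceil$, and each makes at most $3k$ mistakes. By Chernoff's bound, more than $k$ points remain at the end with probability at most $1/n$. The upper bound follows.

For the lower bound, consider the class of all labelings of $k$ fixed points, with label 0 elsewhere. A random target forces $k/2$ expected mistakes. The claimed expression is always $O(k^2)$, so this settles bounded $k$. For large $k$, put
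$$a=\lfloor k/17\rfloor,\qquad b=\lceil(8T)^{1/(4a)}\rceil,\qquad
r=\min\Big\{a,\Big\lfloor\frac{\log(n/k)}{2\log b}\Big\rfloor\Big\}.$$
Then $b\ge2$ and $\log b=O((k+\log T)/k)$. If $r=0$, the claimed expression is $O(k)$ and we are done. If $r\ge1$, Lemma 5 applies and gives
$$M(n,k,T)\ge\frac{ra}8=\Omega\Big(\min\Big\{k^2,\frac{k^2\log(n/k)}{k+\log T}\Big\}\Big).$$
The second term is the smaller one, since $\log(n/k)\le\log T$. □

**Corollary 3.** *If $n\ge2^k$ and $2\le t\le k$, then $M(n,k,n^t)=\Theta(k^2/t)$. In particular, the bound $O(k^2)$ in Theorem 1 has the optimal order among polynomial-time oracle learners.*

Theorem 2 also holds for an oracle that returns an adversarially chosen consistent concept. Such an oracle may return the lexicographically first one, and simulating that changes $\log T$ by only a constant factor.

The theorem also holds with the Littlestone dimension in place of $\operatorname{SDdim}$. Every concept in Lemma 5 is within Hamming distance $8a$ of one of $r+1$ functions, so Weighted Majority (Littlestone & Warmuth, 1994) learns the class on-line with $O(a)$ mistakes. It suffices to take $a$ to be a smaller constant fraction of $k$.

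### 4.2. Deterministic learners

The self-directed dimension is defined through deterministic learners. Nevertheless, no deterministic algorithm has a guarantee like that of Theorem 1. The proof uses a weight function in the style of Erdős & Selfridge (1973).

**Theorem 4.** *Let $d\ge1$ and $T\ge n$. For every deterministic learner making at most $T$ calls, there are a class with $\operatorname{SDdim}\le2d+1$ and a target on which it makes at least*
$$\frac n2\Big(\frac n{2T}\Big)^{1/d}$$
*mistakes. For $T=n^t$, this is at least $\frac14n^{1-(t-1)/d}$.*

**Proof:** Identify concepts with sets. The adversary maintains the set $P$ of points labeled 1, whose successive values are $\emptyset=P_0\subset P_1\subset\cdots$. It also maintains a family of *banned* sets, initially empty. The *current class* consists of the sets $P_i\cup S$ that contain no banned set, where $P_i$ is a value of $P$ reached so far and $|S|\le d$.

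Consider a call, and let $A$ be the set of points that it labels 1. If $|A\setminus P|>d$, the adversary bans a subset of $A\setminus P$ of size $d+1$ and answers no. Otherwise it answers according to the current class.

Put $\beta=(2T/n)^{1/d}$. A banned set $F$ has weight 0 if one of its points has been labeled 0, and weight $\beta^{|F\cap P|}$ otherwise. Let $w(x)$ be the total weight of the banned sets containing $x$. A queried point $x$ receives label 1 if the prediction is 0 and $w(x)<\beta^d$. In all other cases it receives label 0.

Let $\mathcal C$ be the current class at the end, and take the final $P$ as the target. A set is disjoint from $P$ when it is banned. Once $d$ of its points are in $P$, its last point, if still unlabeled, has $w(x)\ge\beta^d$ and cannot enter $P$. Hence the target belongs to $\mathcal C$. Ordering $\mathcal X$ so that every $P_i$ is a final segment gives $\operatorname{SDdim}(\mathcal C)\le2d+1$, by Observation 1.

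We check that all oracle answers are correct for $\mathcal C$. A newly banned set has $d+1$ points outside $P$, so it lies in no member of the current class. The class therefore only grows, and positive answers stay correct.

Conversely, suppose that $c=P_j\cup S\in\mathcal C$ agrees with a call made when $P=P_i$. Then $A\subseteq c$, so the call banned nothing and $|A\setminus P_i|\le d$. If $j\le i$, then $c$ was already in the current class. If $j>i$, then $P_i\cup A\subseteq c$ was in the current class and agreed with the call. In both cases the answer was yes.

Finally, let $M$ be the number of mistakes. A call raises the total weight by at most 1. A mistake raises it by at most $(\beta-1)\beta^d$. A correct prediction must be a prediction of 0 at a point with $w(x)\ge\beta^d$, so it lowers the total weight by at least $\beta^d$. Thus
$$(n-M)\beta^d\le T+M(\beta-1)\beta^d.$$
Since $T/\beta^d=n/2$, this gives $M\ge n/(2\beta)$. □

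## 5. Classes given as matrices

### 5.1. Deterministic generic algorithms

With the matrix at hand, a learner can count the consistent concepts, and this count can replace the probabilities of Section 3. Let $d^*$ be the VC-dimension of the transposed matrix, or 1 if that dimension is 0.

**Theorem 5.** *There is a deterministic learner, running in time polynomial in $n$ and $|\mathcal C|$, that makes at most*
$$\min\{\,k(k+1),\ d^*m(m+1)\,\}$$
*mistakes on every class $\mathcal C$, where $k=\operatorname{SDdim}(\mathcal C)$ and $m=M_{\rm sd}(\mathcal C)$.*

**Proof:** We describe one procedure for each bound, assuming at first that the parameters are known. Both work in rounds. Let $V$ be the set of consistent concepts at the start of a round.

*The first bound.* Put $s=\lceil|\mathcal C|^{1/k}\rceil$. Start with the partition $\{V\}$. While some point splits a part into two pieces, each of size greater than $|V|/s$, perform the split and add that point to an initially empty set $R$. All parts have size greater than $|V|/s$, so $|R|<s$.

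Use Lemma 1 on $V|_R$ to label $R$ with at most $k$ mistakes. This identifies the part $W$ that contains the target. Query the remaining points, predicting by the majority vote of $W$, and end the round at the first mistake. Since $W$ could not be split, such a mistake leaves at most $|V|/s$ consistent concepts.

After at most $k$ rounds, each with at most $k+1$ mistakes, the target is known. Since $k\le\log|\mathcal C|$, we have $s+1\le2|\mathcal C|^{1/k}$ and $(s+1)^{2k}\le|\mathcal C|^4$. The time is therefore polynomial.

*The second bound.* If $d^*m>\log|\mathcal C|$, use the Halving algorithm. Otherwise put $s=\lceil|\mathcal C|^{1/(d^*m)}\rceil$.

Define the distance between two points as the fraction of $V$ that labels them differently. Choose a maximal set of *centers* at pairwise distances greater than $1/s$. Assign every point to a center within distance $1/s$. By (F4), applied to the transposed matrix, this gives at most $(30s)^{d^*}$ clusters.

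Regard a cluster $K$ as a test: $K(c)=b$ if $c$ is identically $b$ on $K$, and $K(c)=*$ if $c$ is not constant on $K$. Take an optimal plan for $\mathcal C$ and replace each point by its cluster. A concept that does not drop out follows its original branch, so the result solves $V$ at cost at most $m$. Lemma 1 finds such a plan in polynomial time, because
$$\big((30s)^{d^*}+1\big)^{2m}\le62^{2d^*m}|\mathcal C|^2\le|\mathcal C|^{14}.$$

To execute a node of this plan, query the center with the node's prediction. Then query the other points of the cluster, predicting the center's true label. If one of them disagrees with the center, end the round; at most $|V|/s$ concepts remain consistent. If a leaf is reached instead, the target is known. There are at most $d^*m$ rounds, each with at most $m+1$ mistakes.

*Unknown parameters.* Each of $k,m,d^*$ is at most the larger dimension of the matrix. Try Halving and both procedures with all possible parameter values, and simulate each on every target. Discard any that fails or exceeds the polynomial time bound above. Use a survivor with the smallest worst-case number of mistakes. □

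Since $d^*<2^{\operatorname{VCdim}(\mathcal C)+1}$ (Assouad, 1983), we obtain the following.

**Corollary 6.** *On classes of bounded VC-dimension, an efficient deterministic generic learner makes $O(M_{\rm sd}(\mathcal C)^2)$ mistakes. The VC-dimension affects the constant in this bound but not the exponent of the running time.*

### 5.2. The parameter $M_{\rm sd}$ alone

Ben-David & Eiron conjectured that no efficient generic learner is always optimal. The next theorem confirms this under a standard assumption, and shows why Theorem 5 involves parameters other than $M_{\rm sd}$. Like the reduction of Manurangsi (2023) for the recursive teaching dimension, it starts from Dominating Set.

We use two published results.

- Unless $\mathrm{FPT}=\mathrm W[1]$, the following holds for every computable $L(\ell)\ge\ell$. No algorithm with running time $\varphi(\ell)\operatorname{poly}(|G|)$, for computable $\varphi$, distinguishes graphs $G$ with a dominating set of size at most $\ell$ from graphs with none of size at most $L(\ell)$ (Karthik, Laekhanukit, & Manurangsi, 2019).
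- A family of $2^LL^{O(\log L)}\log n$ functions that shatters every $L$ points of an $n$-point set can be constructed in time polynomial in its size and $n$ (Naor, Schulman, & Srinivasan, 1995).

**Theorem 7.** *Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable $f:\mathbb N\to\mathbb N$ for which a deterministic polynomial-time learner in the matrix model always makes at most $f(M_{\rm sd}(\mathcal C))$ mistakes.*

**Proof:** Suppose such a learner exists. Given a graph on $p$ vertices and a parameter $\ell$, set $L=\ell+1+\max_{j\le3\ell}f(j)$.

The domain consists of pairs $(v,a)$ and triples $(a,u,w)$, where $u,v$ are vertices, $a\in\{0,\dots,L\}$ and $w\in\{1,\dots,Q\}$. Choose functions $g_1,\dots,g_Q$ that shatter every $L$ points of this domain. The number of functions needed is logarithmic in the domain size for fixed $L$, so $Q$ may be taken to be $p$ times a computable function of $L$.

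For each triple $(a,u,w)$, let the concept $c_{a,u,w}$ equal $g_w$, with two exceptions:

- If $v$ equals or neighbors $u$, then $c_{a,u,w}(v,a')=1$ exactly when $a'=a$.
- On triples with first entry $a$, the concept is 1 exactly at $(a,u,w)$.

Suppose there is a dominating set of size at most $\ell$. For each of its vertices $v$, perform three sweeps. First predict 0 on the points $(v,\cdot)$ until a 1 is found, say at $(v,a)$. Then predict 0 on the points $(a,\cdot,\cdot)$ until a 1 is found, say at $(a,u,w)$. Finally, predict by $c_{a,u,w}$ until it is contradicted. If either of the first two sweeps finds no 1, pass to the next vertex.

Each sweep makes at most one mistake. When $v$ dominates the vertex indexing the target, the sweeps find the target and label every point. Hence $M_{\rm sd}\le3\ell$, and the assumed learner makes fewer than $L$ mistakes.

Suppose instead that no set of at most $L$ vertices is dominating, and take any $L$ domain points. Some vertex $u$ is not dominated by the vertices in the pairs among them. Some value $a$ is not the first entry of any triple among them. For all $w$, the concept $c_{a,u,w}$ equals $g_w$ on these points. Thus every $L$ points are shattered, and any deterministic learner can be made to err on its first $L$ queries.

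Simulating the assumed learner on every target distinguishes the two cases in time $\varphi(\ell)\operatorname{poly}(p)$ for a computable $\varphi$. □

## 6. Conclusions and open problems

A bounded self-directed dimension and an efficient consistency test are enough for efficient self-directed learning. On large domains, efficiency raises the worst-case number of mistakes from $k$ to $\Theta(k^2)$ in the oracle model, and randomization is necessary. For $n<k^k$, polynomially many calls still give $O(k^2)$ mistakes, but our polynomial-time bound has an extra factor of $\log k$.

Our quadratic lower bound depends on hiding the class, so it does not apply to the matrix model.

**Open Problem 1.** *Is there a polynomial-time learner in the matrix model that makes $O(\operatorname{SDdim}(\mathcal C))$ mistakes?*

The constant in Corollary 6 is exponential in the VC-dimension, because the proof passes through the transposed matrix.

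**Open Problem 2.** *Is there an efficient generic learner whose mistake bound is polynomial in $M_{\rm sd}(\mathcal C)$ and $\operatorname{VCdim}(\mathcal C)$?*
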